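# R-adaptive DeepONet Converges Exponentially for Piecewise Analytic Solutions with Arbitrary Shock Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** An R-adaptive DeepONet writes its output as $v\circ T^{-1}$, where the function $v$ and the components of the homeomorphism $T$ lie in a fixed $n$-dimensional linear space. For discontinuous solutions it is known to converge like $n^{-3/2}$ on two one-dimensional families of translates. Changes of shock topology are commonly regarded as an obstruction to methods of this kind. We prove that they do not affect the rate. For every bounded subanalytic family of functions on $[0,1]^d$ with $P$ parameters, the reconstruction error is at most $C\exp(-cn^{1/\min(P,d)})$, uniformly in the parameter. This is the classical rate of linear approximation for families that are analytic everywhere. A lower bound, which needs no stability assumption, shows that the exponent is optimal when $P\ge d(d+1)$. In particular, the error is $O(e^{-cn})$ for finitely parameterized Burgers solutions, through shock formation and merging, and for the shock tube problem. For gradients of solutions to convex Hamilton–Jacobi equations in any dimension, we obtain root-exponential convergence over infinite-dimensional sets of analytic data.

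## 1. Introduction

When the solution of a partial differential equation (PDE) depends analytically on $P$ parameters and $d$ space variables, polynomial expansion in either group of variables gives an $n$-dimensional linear space with error $C\exp(-cn^{1/\min(P,d)})$. One moving discontinuity destroys this estimate. The best linear error then decays only algebraically, and DeepONet [15], whose outputs lie in the span of its trunk functions, inherits that barrier [12].

A natural remedy is to change coordinates so that the discontinuities stop moving. This idea underlies transformed snapshot interpolation [23], registration [20] and transported subspaces [17]. Zhu, Chen and Deng [26] brought it to operator learning with the R-adaptive DeepONet, in which one DeepONet produces the coordinate map and another produces the solution in the new coordinates. They proved the rate $n^{-3/2}$ for the translates of a box wave and of one Burgers profile. Lanthaler et al. [13] had obtained fast rates on essentially these examples for a different decoder, Shift-DeepONet.

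The main difficulty is absent from such examples. Shocks are born, collide and vanish, and jump sets that are not homeomorphic cannot be aligned. Welper [24] proved an error $2^{-c\sqrt n}$ with $n$ transformed snapshots, for one parameter and one change of topology, assuming that aligning transforms with weighted analytic bounds are given. Rim and Welper [18] ask what prevents compositional models from handling shocks. They treat all shock interactions along a trajectory of a one-dimensional convex law by using a deeper composition. These works leave open what a single coordinate map from a fixed linear space can achieve in general.

We show that it recovers the full analytic rate. Our only hypothesis is that the solution is bounded and subanalytic in the parameter and the position. This standard precise meaning of "piecewise analytic" allows cusps, triple points, algebraic singularities and all their degenerations. We also prove a lower bound for arbitrary Lipschitz trunks, which matches the upper bound when $P\ge d(d+1)$. Finally, an ordinary $hp$ finite element trunk converges root-exponentially on all semialgebraic functions, with polynomial dependence on their degree. This lets us treat infinite-dimensional input sets.

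We borrow several tools from tame geometry. The preparation theorem is due to Parusiński [16] and Lion and Rolin [14]. Fibrewise affine charts are familiar from proofs of Hardt's triviality theorem [10]. Logarithmic subdivision and expansion in bounded monomials appear in the work of Yomdin [25], Cluckers, Pila and Wilkie [7], and Binyamini and Novikov [3]. These methods describe a family by many local charts, whereas an R-adaptive DeepONet has one linear space and one global homeomorphism. Our main new device bridges that gap. We store all the charts side by side in the computational domain and let them *share their coefficients*. The coordinate map opens the charts that are needed and compresses the others.

Section 2 fixes the setting, and Section 3 constructs the coordinate maps. Section 4 states the theorems and applies them to PDEs. Section 5 discusses their limits. The longer proofs are in the appendices.

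## 2. Operator Learning and R-adaptive DeepONet

### 2.1. Problem setting

Let $\Omega=[0,1]^d$. Consider an operator $\mathcal G:a\mapsto u_a$ from a set $A$ to bounded functions on $\Omega$, and put $\mathcal M=\mathcal G(A)$. A DeepONet with $n$ basis functions has the output $\sum_{k\le n}\beta_k(a)\tau_k$, where $\beta$ is the branch net and $\tau$ is the trunk net. An R-adaptive DeepONet [26] is a pair $\{\mathcal T_\theta,\tilde{\mathcal G}_\theta\}$ of DeepONets with the output $\tilde{\mathcal G}_\theta(a)\circ\mathcal T_\theta(a)^{-1}$. Its worst-case reconstruction error is

$$
\rho_n(\mathcal M)_p=\inf_V\ \sup_{u\in\mathcal M}\ \inf_{v,T}\ \|u-v\circ T^{-1}\|_{L^p(\Omega)}. \tag{2.1}
$$

Here $V$ runs over linear spaces of Lipschitz functions on $\Omega$ with $\dim V\le n$. The inner infimum is over $v\in V$ and over homeomorphisms $T$ of $\Omega$ whose components lie in $V$. Giving each component its own trunk would change $n$ by a factor of at most $d+1$.

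We write $X\lesssim Y$ for $X\le CY$. The positive constants $C,c$ may depend on the family, but never on $a$, $n$ or the accuracy.

### 2.2. A brief introduction to subanalytic functions

*Subanalytic* always means globally subanalytic, that is, definable by a first-order formula from polynomials and from analytic functions restricted to compact boxes. The class is closed under Boolean operations, projection, composition, minimization and differentiation. In a subanalytic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded [8].

**Theorem 2.1** (Preparation theorem [14, 16]; see [6, Theorem 2.4]). *Let $\mathcal F$ be a finite set of subanalytic functions on a subanalytic set $X\subset\mathbb R^N\times\mathbb R$. Then $X$ has a finite partition into subanalytic graphs $\{b\in B,\ x=w(b)\}$ and bands $\{b\in B,\ w^-(b)<x<w^+(b)\}$, where $w^\pm$ may be infinite, with the following property. Each band has a subanalytic center $\theta:B\to\mathbb R$ whose graph misses it. On the band, every $f\in\mathcal F$ has the form*

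$$
f=e_0\,|x-\theta|^{p_0}\,\Phi\big(e_1|x-\theta|^{p_1},\dots,e_M|x-\theta|^{p_M}\big). \tag{2.2}
$$

*The $e_h$ are subanalytic functions on $B$ and the $p_h$ are rational. The argument of $\Phi$ is bounded on the band, and $\Phi$ is analytic and positive near the closure of its range.*

A semialgebraic set has *degree* at most $D\ge2$ if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The degree of a function is that of its graph. We use two facts about at most $D$ such sets, with a bounded number of variables [2]. A set defined from them by a first-order formula with boundedly many quantifiers has degree $D^{O(1)}$. They also admit an adapted cylindrical decomposition into $D^{O(1)}$ cells of degree $D^{O(1)}$. Below, the exponents $O(1)$ depend only on $d$.

## 3. Proposed Construction: Triangular Coordinates with Spare Cells

### 3.1. The physical and computational domains

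A *stack* consists of integers $m_1,\dots,m_d$ and functions

$$
0=w_{j,0}<w_{j,1}<\dots<w_{j,m_j}=1\quad\text{on }(0,1)^{j-1},\qquad 1\le j\le d.
$$

These *walls* need not be continuous. A *node* of level $j$ is a tuple $i=(i_1,\dots,i_j)$ with $1\le i_h\le m_h$. We write $i|h=(i_1,\dots,i_h)$ and allow the empty node of level $0$. The chart $S_i:(0,1)^j\to(0,1)^j$, $s\mapsto x$, is defined recursively by

$$
x_h=(1-s_h)\,w_{h,i_h-1}(x_{<h})+s_h\,w_{h,i_h}(x_{<h}).
$$

A node $i$ of level $j-1$ has the *gap vector*

$$
\Delta_i=\big((w_{j,l}-w_{j,l-1})\circ S_i\big)_{1\le l\le m_j},
$$

whose components are positive and sum to $1$.

The computational domain holds several copies of each chart. Given integers $K_j\ge1$, divide the $\xi_j$-axis into $m_jK_j$ equal intervals $I^j_{l,\lambda}$, with $l\le m_j$ and $\lambda\le K_j$, in lexicographic order. Let $\Gamma^j_{l,\lambda}$ be the continuous ramp that is $0$ to the left of $I^j_{l,\lambda}$, affine on it, and $1$ to its right.

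A *cell* $(i,\lambda)$ of level $j$ is a box $\prod_{h\le j}I^h_{i_h,\lambda_h}$, with local coordinates $s_h=\Gamma^h_{i_h,\lambda_h}(\xi_h)$. A *selection* assigns a number $\sigma(i)\in\{1,\dots,K_j\}$ to each node $i$ of level $j\ge1$. The cell $(i,\lambda)$ is *active* if $\lambda_h=\sigma(i|h)$ for all $h\le j$. Each node has exactly one active cell.

### 3.2. The coordinate map

Fix an integer $k\ge2$, and put $\eta=2^{-k}$ and $Q^j=[\eta,1-\eta]^j$. The *core* of a cell is the part where $s\in Q^j$. Let $\pi$ be the nearest-point projection onto $Q^j$, and let

$$
\chi(s)=\prod_{h\le j}\min\{1,\ s_h/\eta,\ (1-s_h)/\eta\}.
$$

For a function $f$ on $Q^j$, let $\mathsf E_{i,\lambda}f$ equal $\chi(s)f(\pi s)$ on the cell $(i,\lambda)$ and $0$ elsewhere in $[0,1]^j$. At level $0$, functions are constants and $\chi=1$.

Suppose that each cell of level $j-1$, for $1\le j\le d$, carries a Lipschitz function $q^{i,\lambda}:Q^{j-1}\to\mathbb R^{m_j}$. Suppose that each cell of level $d$ carries a Lipschitz function $g^{i,\lambda}:Q^d\to[-2,2]$. Summing over the cells of these levels, define

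$$
\begin{aligned}
T_j(\xi)&=\xi_j+(1-\eta)\sum_{(i,\lambda)}\sum_{l=1}^{m_j}\big(\mathsf E_{i,\lambda}q^{i,\lambda}_l\big)(\xi_{<j})\,\big(\Gamma^j_{l,\sigma(i,l)}(\xi_j)-\xi_j\big),\\
v&=\sum_{(i,\lambda)}\mathsf E_{i,\lambda}\,g^{i,\lambda}.
\end{aligned} \tag{3.1}
$$

Call a Lipschitz map $T$ *admissible* if each $T_j$ depends only on $\xi_{\le j}$, equals $0$ at $\xi_j=0$ and $1$ at $\xi_j=1$, and satisfies $\partial_jT_j\ge\eta/2$. Solving for $\xi_1,\xi_2,\dots$ in turn shows that such a map is a bi-Lipschitz homeomorphism of $\Omega$. Admissible maps form a convex set. Put

$$
\omega(u,\delta)=\int_\Omega\ \sup_{x'\in\Omega,\ |x'-x|_\infty\le\delta}|u(x')-u(x)|\,dx.
$$

**Lemma 3.1.** *Let $u:\Omega\to[-1,1]$ be subanalytic, and let $\varepsilon\le\eta/(2m_jK_j)$ for all $j$. Assume that:*

*(a) on every cell, the components of $q^{i,\lambda}$ sum to $1$ and are at least $-\varepsilon$;*

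*(b) on active cells, $|q^{i,\lambda}-\Delta_i|_\infty\le\varepsilon$ and $|g^{i,\lambda}-u\circ S_i|\le\eta$.*

*Then $T$ is admissible, $|v|\le2$, and*

$$
\|u-v\circ T^{-1}\|_{L^1}\le(9d+1)\eta+\omega(u,2\eta).
$$

*Proof.* For $\xi_{<j}$ in the cell $(i,\lambda)$, condition (a) gives

$$
T_j=\big(1-(1-\eta)\chi\big)\,\xi_j+(1-\eta)\chi\sum_l q_l^{i,\lambda}(\pi s)\,\Gamma^j_{l,\sigma(i,l)}(\xi_j).
$$

This function runs from $0$ to $1$ with slope at least $\eta-\varepsilon m_jK_j\ge\eta/2$. So $T$ is admissible, and clearly $|v|\le2$.

Let $\xi$ lie in the active core of a node $i$ of level $d$. Then $\chi=1$, and the $l$-th ramp equals $1$, $s_j$ or $0$ according as $l<i_j$, $l=i_j$ or $l>i_j$. By (b),

$$
|T_j(\xi)-S_i(s)_j|\le\eta+m_j\varepsilon\le2\eta,\qquad |v(\xi)-u(S_i(s))|\le\eta .
$$

Hence the image of these cores contributes at most $\eta+\omega(u,2\eta)$ to the error.

For $\xi_{<j}$ in an active core, $T_j$ maps the parts $\eta\le s_j\le1-\eta$ of the $m_j$ selected intervals onto a set of length at least $(1-2\eta)(1-\eta)\ge1-3\eta$. By Fubini's theorem, the image of the active cores of level $d$ has measure at least $1-3d\eta$. On its complement the error is at most $3$. ∎

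**Lemma 3.2.** *In a subanalytic family of functions $u:\Omega\to[-1,1]$, we have $\omega(u,\delta)\le C\delta$ for $\delta\le1$, with one constant $C$. If $u$ is semialgebraic of degree at most $D$, we may take $C=D^{O(1)}$.*

*Proof.* For $E\subset\Omega$ put $E^\delta=E+[-\delta,\delta]^d$. With $E_t=\{u>t\}$ and $F_t=\Omega\setminus E_t$,

$$
\omega(u,\delta)\le\int_{-1}^1\big(|E_t^\delta\setminus E_t|+|F_t^\delta\setminus F_t|\big)\,dt.
$$

Pass from $E$ to $E^\delta$ one coordinate direction at a time. If the intermediate sets meet each axis-parallel line in at most $N$ components, each step adds measure at most $2N\delta\cdot3^{d-1}$. By Section 2.2, $N$ is uniformly bounded in the first case and is $D^{O(1)}$ in the second. ∎

## 4. Theoretical Analysis

### 4.1. Bounds of the reconstruction error

Our main result makes no assumption on how the singular set varies with the parameter.

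**Theorem 4.1.** *Let $P,d\ge1$, let $A\subset\mathbb R^P$ be subanalytic, and let $(a,x)\mapsto u_a(x)$ be bounded and subanalytic on $A\times\Omega$. Put $\kappa=\min(P,d)$. For every $1\le p<\infty$ there are $C,c>0$ such that*

$$
\rho_n(\mathcal M)_p\le C\exp(-cn^{1/\kappa})\qquad\text{for all large }n.
$$

The proof is in Appendix A. It shows that accuracy $2^{-k}$ in $L^1$ needs $O(k^\kappa)$ cells, each with $O(k^\kappa)$ basis functions. Keeping these bases separate would give the exponent $1/(2\kappa)$. Sharing coefficients between cells replaces the product of the two counts by their sum. The same proof treats vector-valued solutions with one coordinate map for all components.

The bound is attained by actual networks in the mean-square sense of [26], and the coordinate map never tangles.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\mu$ be any Borel probability measure on $A$. For all large $n$ there are ReLU DeepONets $\mathcal T_\theta,\tilde{\mathcal G}_\theta$ with at most $n$ basis functions such that $\mathcal T_\theta(a)$ is a homeomorphism of $\Omega$ for every $a\in\mathbb R^P$, and*

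$$
\mathbb E_{a\sim\mu}\big[\|u_a-\tilde{\mathcal G}_\theta(a)\circ\mathcal T_\theta(a)^{-1}\|_{L^2}^2\big]^{1/2}\le C\exp(-cn^{1/\kappa}).
$$

Since a trunk can store arbitrarily many charts, one might suspect that a more elaborate construction converges arbitrarily fast. The next theorem, proved in Appendix B, excludes this. It places no bound on the Lipschitz constants, the coefficients or the distortion.

**Theorem 4.3.** *Let $P,d\ge1$ and $\kappa'=\min\{d,\ P/(d+1)\}$. There is a function $u$, analytic near $[0,1]^P\times\Omega$, whose family $\mathcal M=\{u(a,\cdot):a\in[0,1]^P\}$ satisfies*

$$
\rho_n(\mathcal M)_1\ge\exp(-Cn^{1/\kappa'})\qquad\text{for all }n\ge1.
$$

*In particular, the exponent in Theorem 4.1 is optimal whenever $P\ge d(d+1)$.*

The trunk in Theorem 4.1 is adapted to the family. At the price of a smaller exponent, a standard trunk serves all semialgebraic functions at once. The proof is in Appendix C.

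**Theorem 4.4.** *For every $d$ there is a constant $C_d$ with the following property. For all integers $D,k\ge2$ there is a tensor-product space $V$ of continuous piecewise polynomials, depending only on $d,D,k$, with $\dim V\le(Dk)^{C_d}$. For every semialgebraic $u:\Omega\to[-1,1]$ of degree at most $D$, there are $v\in V$ with $|v|\le2$ and an admissible $T\in V^d$ such that*

$$
\|u-v\circ T^{-1}\|_{L^1}\le D^{C_d}\,2^{-k}.
$$

### 4.2. Approximation properties for concrete examples

Throughout this subsection, time ranges over a bounded interval $[0,t_*]$, and the estimates are for large $n$.

#### 4.2.1. Linear advection equation

Consider $\partial_tu+b(a,t,x)\cdot\nabla u=0$ with $a\in[0,1]^P$, where $b$ is analytic and bounded. Suppose that the data $u_0(a,x)$ are bounded, and subanalytic on bounded boxes. The flow of $b$ is analytic, so $u$ is subanalytic in $(a,t,x)$ and Theorem 4.1 applies. For $d=1$ the error is $O(e^{-cn})$, uniformly in time and for any $P$. This covers the box waves of [26] with variable height, width and position.

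#### 4.2.2. Burgers' equation and Hamilton–Jacobi equations

Let $H$ be real analytic on $\mathbb R^d$ with $D^2H\ge cI$. Let $\phi$ be the viscosity solution of

$$
\partial_t\phi+H(\nabla\phi)=0,\qquad \phi(0,\cdot)=\phi_0,
$$

and put $u=\nabla\phi$. For $d=1$, $u$ is the entropy solution of $\partial_tu+\partial_xH(u)=0$. The choice $H(u)=|u|^2/2$ gives Burgers' equation and its multidimensional potential form. Given a set of data, let $\mathcal M$ consist of all functions $\partial_j\phi(t,\cdot)|_\Omega$ with $t\le t_*$ and $j\le d$.

**Theorem 4.5.** *There is $\vartheta>0$, depending only on $d$, such that the following hold.*

*(i) Let the data $\phi_0(a,\cdot)$, $a\in A\subset\mathbb R^P$, be uniformly Lipschitz, with $\phi_0$ subanalytic on $A\times B$ for every bounded box $B$. Then $\rho_n(\mathcal M)_2\le C\exp(-cn^{1/\min(P+1,d)})$.*

*(ii) Let the data be all functions with $|\partial^\alpha\phi_0|\le\Lambda^{|\alpha|}\alpha!$ for $|\alpha|\ge1$. Then $\rho_n(\mathcal M)_2\le C\exp(-cn^{\vartheta})$.*

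*(iii) Let the data be all $C^s$ functions with $|\partial^\alpha\phi_0|\le\Lambda$ for $1\le|\alpha|\le s$, where $s\ge2$ is an integer. Then $\rho_n(\mathcal M)_2\le Cn^{-\vartheta s}$.*

*Proof.* The Legendre transform $L$ of $H$ is analytic. The Hopf–Lax formula [9, §3.3] gives

$$
\phi(t,x)=\min_{|z|\le R}\{\phi_0(x-tz)+tL(z)\}, \tag{4.1}
$$

where $R$ depends only on $H$ and the Lipschitz bound. We set partial derivatives to zero where they do not exist. In case (i), formula (4.1) shows that $\partial_j\phi$ is bounded and subanalytic in $(a,t,x)$, so Theorem 4.1 applies.

In cases (ii) and (iii), replace $\phi_0$ and $L$, on fixed cubes containing all their arguments in (4.1), by polynomials of degree at most $D$. These can be chosen with bounded first and second derivatives and with uniform error $\delta\lesssim e^{-cD}$ or $\delta\lesssim D^{-s}$, respectively [1, 19]. The resulting minimum $\tilde\phi$ satisfies $|\phi-\tilde\phi|\lesssim\delta$ on $\Omega$. Each $\partial_j\tilde\phi(t,\cdot)$ is bounded and semialgebraic of degree $D^{O(1)}$.

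Both $\phi$ and $\tilde\phi$ are uniformly Lipschitz and semiconcave in $x$. So on each axis-parallel segment, the derivative of $w=\phi-\tilde\phi$ has uniformly bounded variation, and

$$
\int_0^1|w'|^2\le\|w\|_\infty\big(2\|w'\|_\infty+\operatorname{Var}w'\big)\lesssim\delta .
$$

Apply Theorem 4.4 with $k=D$ to a fixed multiple of $\partial_j\tilde\phi$. With $n=D^{O(1)}$ basis functions, the $L^2$ error is $\lesssim\delta^{1/2}+D^{O(1)}2^{-D/2}$. ∎

For $d=1$, part (i) gives $O(e^{-cn})$ through every formation and collision of shocks. It includes the data $-\sin(x-\zeta)$, for which [26] obtained $n^{-3/2}$ at a fixed time.

#### 4.2.3. Shock tube

Consider the Riemann problem for the Euler equations with a rational adiabatic exponent and no vacuum. The wave curves, wave speeds and rarefaction profiles involve only arithmetic operations and rational powers. The intermediate pressure is the unique root of an equation of the same kind [21, Chapter 4]. Hence the solution is semialgebraic in the position, the two states and the location of the initial jump. For the six-parameter family studied numerically in [26], Theorem 4.1 gives $\rho_n(\mathcal M)_2\le Ce^{-cn}$.

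## 5. Conclusion and Discussion

One coordinate map from a fixed linear space removes the effect of subanalytic singularities on the convergence rate. This holds in every dimension and through every change of shock topology, and the exponent is optimal when $P\ge d(d+1)$.

The results have limits. For smaller $P$, our upper and lower exponents differ. Like the rates in [26], ours count basis functions, and they do not bound network size or training cost. The constants in Theorem 4.1 are not explicit. The coordinate maps compress unused cells to a width comparable with the $L^1$ error, and they do not come from equidistributing a monitor function. We do not know whether uniformly bi-Lipschitz maps attain the same rate. Nor do we claim that solutions of general hyperbolic systems are subanalytic.

## Appendix A. Proof of Theorem 4.1 and Corollary 4.2

Normalize so that $|u_a|\le1$. We may split $A$ into finitely many pieces and add the trunk spaces obtained for them. Stacks will depend on $a$, but the numbers $m_j$ will not.

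**Step 1: Model coordinates.** Suppose that we are given a stack and positive functions $z=(z_1,\dots,z_P)$ on $A$. A *frame* attaches the following to each node $i$ of level $j\ge1$:

- an orientation, $\hat s_j=s_j$ or $\hat s_j=1-s_j$;
- an exponent $\alpha_i\in\mathbb Q^{j-1}$ and an integer $L_i\ge1$;
- a function $\nu_i=c_iz^{\gamma_i}\le\frac12$ on $A$, with a constant $c_i\ge0$ and $\gamma_i\in\mathbb Q^P$.

If $\nu_i(a)\ge2^{-L_ik}$, the *label* $\zeta_i(k,a)$ is the largest integer power of $2$ not exceeding $\nu_i(a)$. Otherwise the label is $0$. On the set

$$
X_i=\{(k,a,s):\ k\ge2,\ a\in A,\ s\in[2^{-k},1-2^{-k}]^j\},
$$

define recursively, for $h\le j$,

$$
r_h=\zeta_{i|h}\;y_{<h}^{\alpha_{i|h}},\qquad y_h=r_h+(1-r_h)\hat s_h .
$$

We require of a frame that $r_h\le\frac12$. Then

$$
2^{-k}\le\max\{r_h,\hat s_h\}\le y_h\le1. \tag{A.1}
$$

The coordinates $y$ depend on $a$ only through the labels.

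We use the following terms for functions on $X_i$:

- A *monomial* is $z^\gamma y^\alpha$ with rational exponents.
- A *generator* is a bounded function that is a monomial, or a monomial times one of the labels $\zeta_{i|h}$.
- A function is *regular* if it equals $\Phi(\varphi)$, where $\varphi$ is a finite tuple of generators and $\Phi$ is real analytic near the closure of $\varphi(X_i)$.
- A *unit* is a regular function with positive infimum.
- A function is *prepared* if it is zero or is $\pm$ a monomial times a unit.

Since $X_i$ contains all values of $k$, these notions are uniform in $k$. Applying a function analytic near the closure of their joint range to regular functions gives a regular function. In particular, products and rational powers of units are units. A bounded prepared function is regular. Therefore:

$(*)$ If the $e_h$ and $|x-\theta|$ in (2.2) pull back to prepared functions, so does $f$.

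**Step 2: Normal form.** We prove the following claim for all $d\ge0$.

*Let $\mathcal F$ be a finite set of subanalytic functions on $A\times(0,1)^d$. On each piece of a finite partition of $A$ there are $z$, a stack and a frame such that all gap vectors have regular components, and $f(a,S_i(s))$ is prepared for every $f\in\mathcal F$ and every node $i$ of level $d$.*

For $d=0$ we use induction on $P$, the case $P=0$ being trivial. Apply Theorem 2.1 in the variable $a_P$. Put $z_P=1$ on a graph and $z_P=|a_P-\theta|$ on a band. Apply the induction hypothesis on the base, to the restrictions of the functions $f$ for a graph and to the functions $e_h$ for a band. Then use $(*)$.

Now let $d\ge1$ and apply Theorem 2.1 in the variable $x_d$. Partition $A\times(0,1)^{d-1}$ into subanalytic sets $B$, over each of which the same bands occur in the same order. Over a point of $B$, these bands fill $(0,1)$ up to finitely many points. By bisecting bands, arrange that their number is the same integer $m_d$ for all $B$. This defines the walls $w_{d,l}$. Refine the partition so that each center stays on one side of its band.

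For a band, let $G$ be the larger of the distances from $\theta$ to its two walls, and let $RG$ be the smaller. Then $G>0$ and $0\le R<1$. With the appropriate orientation,

$$
|x_d-\theta|=G\,\big(R+(1-R)\hat s_d\big). \tag{A.2}
$$

Apply the claim for $d-1$ to the indicators $\mathbf 1_B$, the gaps $w_{d,l}-w_{d,l-1}$, and all the functions $G,R,e_h$, extended by zero.

Fix a node $i'$ of level $d-1$. Its gaps are bounded and prepared, hence regular. A prepared function vanishes everywhere or nowhere, so $(a,S_{i'}(s))$ stays in a single set $B$. Thus each node $i=(i',l)$ corresponds to a single band.

If $R=0$ on $X_{i'}$, take $\nu_i=0$, $\alpha_i=0$ and $L_i=1$. Then $|x_d-\theta|=Gy_d$ is prepared.

Otherwise $R=z^\gamma y_{<d}^\alpha W$, where $W$ is a unit and $0<c'\le W\le c''$. Take

$$
\alpha_i=\alpha,\qquad \nu_i=\tfrac12c'z^\gamma,\qquad L_i\ge1+|\alpha|_1 .
$$

Choosing $\hat s_h=1-2^{-k}$ for $h<d$ and letting $k\to\infty$ makes $y_{<d}$ tend to $(1,\dots,1)$. Since $R<1$, this gives $\nu_i\le\frac12$. Also $r_d\le\nu_iy_{<d}^\alpha\le R/2\le\frac12$, so we have a frame.

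If $\zeta_i\ne0$, then $\nu_iy_{<d}^\alpha\le2r_d$. If $\zeta_i=0$, then (A.1) gives

$$
\nu_iy_{<d}^\alpha\le2^{-L_ik}\,2^{|\alpha|_1k}\le2^{-k}.
$$

In both cases $R\le(4c''/c')\,y_d$. So $R/y_d$ is bounded and prepared, hence regular. The functions $r_d$ and $r_d/y_d$ are generators. It follows that

$$
\frac{R+(1-R)\hat s_d}{y_d}=\frac R{y_d}+\frac{1-R}{1-r_d}\Big(1-\frac{r_d}{y_d}\Big)
$$

is regular. It is at least $1$ because $R\ge r_d$, so it is a unit. By (A.2), $|x_d-\theta|$ is prepared, and $(*)$ proves the claim.

We apply the claim to $u$ and work on one piece of $A$ from now on. The functions $u_a\circ S_i$ are bounded and prepared, hence regular.

**Step 3: The selection.** Fix $k$. Each label takes at most $L_ik+1$ values. Moreover, the vector of all labels takes $O(k^P)$ values. Indeed, each nonzero $\nu_i$ has a logarithm that is affine in $\log z\in\mathbb R^P$. So this vector is constant on each face of an arrangement of $O(k)$ hyperplanes in $\mathbb R^P$, and there are $O(k^P)$ faces.

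- If $d\le P$, take $K_j=O(k)$ for all $j$, and let $\sigma(i)$ encode the label $\zeta_i$.
- If $P<d$, take $K_1=O(k^P)$ and $K_j=1$ for $j\ge2$. For nodes of level $1$, let $\sigma(i)$ encode the vector of all labels.

In either case, the labels $\zeta_{i|h}$ and the functions $y(s)$ are the same for all $a$ for which a given cell $(i,\lambda)$ is active. Put $N_j=K_1\cdots K_j+k^{\min(P,j)}$. In either case,

$$
K_jN_{j-1}\lesssim k^\kappa\quad(1\le j\le d),\qquad N_d\lesssim k^\kappa. \tag{A.3}
$$

**Step 4: Sharing coefficients.** Let $i$ have level $j\ge1$. Let $F$ be a function on $X_i$ with regular components and with values in a subspace $Y$ of some $\mathbb R^m$, with the maximum norm. Fix $\delta>0$. We prove the following.

*For each $k$ there is a linear space, of dimension $\lesssim N_j$, of tuples $(f^\lambda)_\lambda$ of smooth functions $Q^j\to Y$, indexed by the cells of $i$. For every $a$ it contains a tuple with*

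$$
|f^\lambda-F(k,a,\cdot)|\le4^{-k}\ \text{ if $(i,\lambda)$ is active},\qquad |f^\lambda|\le\delta\ \text{ otherwise}. \tag{A.4}
$$

Write $F=\Phi(\varphi)$. By the Bernstein–Walsh–Siciak theorem [19], a function analytic near a compact subset of $\mathbb R^M$ is approximated there by polynomials of degree $N$ with error at most $Ce^{-cN}$. After projecting onto $Y$, we obtain $Y$-valued polynomials $\Phi_h$ of degree at most $2^h$, for $h\ge0$. With $\Phi_{-1}=0$ and $F_h=(\Phi_h-\Phi_{h-1})(\varphi)$, they satisfy

$$
|F-\Phi_h(\varphi)|+|F_h|\le C\exp(-c2^h)\quad\text{on }X_i. \tag{A.5}
$$

Let $E_h^\lambda$ be the span of the functions $F_h(k,a,\cdot)$ over those $a$ for which $(i,\lambda)$ is active. For these $a$ the labels are fixed, so

$$
F_h(k,a,s)=\sum_{\gamma,\alpha}c_{\gamma\alpha}\,z(a)^\gamma\,y(s)^\alpha,
$$

with $c_{\gamma\alpha}\in Y$ independent of $a$ and $s$. The exponents have a fixed common denominator and size $O(2^h)$. Grouping the terms by $\gamma$ or by $\alpha$ gives

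$$
\dim E_h^\lambda\le n_h,\qquad n_h\lesssim2^{h\min(P,j)},
$$

where the integer $n_h$ is independent of $k$ and $\lambda$.

By Auerbach's lemma, $E_h^\lambda$ has a basis of functions of supremum norm $1$ in which the coefficients of any $f$ are bounded by $\|f\|_\infty$. Pad this basis with zeros to a list $\psi^\lambda_{h,1},\dots,\psi^\lambda_{h,n_h}$. Let $\beta_{h,e}(a)$ be the coefficients of $F_h(k,a,\cdot)$ in the list of the *active* cell, taken to be zero for the padding. By (A.5), $|\beta_{h,e}(a)|\le C\exp(-c2^h)$.

Choose $h_0$, independent of $k$, with $\sum_{h>h_0}n_hC\exp(-c2^h)\le\delta$. Choose $h_1\ge h_0$ with $2^{h_1}\lesssim k$ and $C\exp(-c2^{h_1})\le4^{-k}$. For *every* cell put

$$
f^\lambda=\mathbf 1_{\{(i,\lambda)\text{ active}\}}\sum_{h\le h_0}\sum_e\beta_{h,e}(a)\,\psi^\lambda_{h,e}\;+\sum_{h_0<h\le h_1}\sum_e\beta_{h,e}(a)\,\psi^\lambda_{h,e}.
$$

On the active cell this equals $\Phi_{h_1}(\varphi)$. On the other cells it is bounded by $\delta$. This proves (A.4).

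As $a$ varies, the first sum needs $O(1)$ basis tuples for each of the $K_1\cdots K_j$ cells. The second sum has the same coefficients in all cells. It therefore needs only the tuples $(\psi^\lambda_{h,e})_\lambda$, whose number is at most $\sum_{h\le h_1}n_h\lesssim k^{\min(P,j)}$. This gives the dimension bound.

**Step 5: Assembly.** At level $0$ take $q=\Delta_\emptyset$, which is a constant vector for each $a$. For a node of level $j-1\ge1$, apply Step 4 with

$$
F=\Delta_i-m_j^{-1}(1,\dots,1),\qquad \delta=m_j^{-1},
$$

where $Y$ is the space of vectors with sum zero. Put $q^{i,\lambda}=m_j^{-1}(1,\dots,1)+f^\lambda$. For a node of level $d$, apply Step 4 with $F=u_a\circ S_i$ and $\delta=1$, and put $g^{i,\lambda}=f^\lambda$.

Since $K_j$ grows only polynomially in $k$, Lemma 3.1 applies with $\varepsilon=4^{-k}$ for large $k$. Together with Lemma 3.2 it gives

$$
\|u_a-v\circ T^{-1}\|_{L^1}\lesssim2^{-k}.
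$$

The pointwise error is at most $3$, so the $L^p$ error is $\lesssim2^{-k/p}$.

In (3.1), each function $\sum_\lambda\mathsf E_{i,\lambda}q_l^{i,\lambda}$ lies in a space of dimension $\lesssim N_{j-1}$ that is independent of $a$. It is multiplied by one of $m_jK_j$ fixed functions of $\xi_j$. Likewise, $v$ lies in a fixed space of dimension $\lesssim N_d$. The number of nodes is fixed. By (A.3), one space $V$ of dimension $\lesssim k^\kappa$ contains $v$ and all $T_j$, for all $a$. Taking $k$ proportional to $n^{1/\kappa}$ proves Theorem 4.1. ∎

**Step 6: Networks.** Let $\epsilon=C\exp(-cn^{1/\kappa})$ be the $L^2$ bound just obtained. The map $a\mapsto u_a\in L^2$ is Borel, and countably many $\epsilon$-balls centered in $\mathcal M$ cover $\mathcal M$. By inner regularity, there are disjoint compact sets $A_1,\dots,A_N\subset A$ of total $\mu$-measure at least $1-\epsilon^2$, and pairs $(v^h,T^h)$ from Step 5, such that the $h$-th pair has error at most $2\epsilon$ on all of $A_h$.

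Let $\Pi$ be nodal interpolation on the Kuhn triangulation of a uniform grid. It maps functions of $\xi_{\le j}$ to functions of $\xi_{\le j}$. On each simplex, $\partial_j\Pi f$ is a difference quotient of $f$ in the $j$-th direction. Hence $\Pi$ preserves admissibility. Since the $T^h$ are bi-Lipschitz, a sufficiently fine grid makes $\Pi v^h\circ(\Pi T^h)^{-1}$ uniformly $\epsilon$-close to $v^h\circ(T^h)^{-1}$ for every $h$.

Choose a continuous piecewise linear partition of unity $(\psi_h)$ on $\mathbb R^P$, with finitely many pieces and with $\psi_h=1$ on $A_h$. Take a basis of $\Pi V$ as the trunk. Let the branch nets return the coefficients of

$$
\sum_h\psi_h(a)\,\Pi v^h\qquad\text{and}\qquad\sum_h\psi_h(a)\,\Pi T^h .
$$

Trunk and branch are continuous and piecewise linear, so they are ReLU networks [11]. By convexity, the coordinate map is admissible for every $a$. The error is at most $3\epsilon$ on $\bigcup_hA_h$ and at most $3$ elsewhere. So the root-mean-square error is at most $5\epsilon$, which proves Corollary 4.2. ∎

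## Appendix B. Proof of Theorem 4.3

We count sign patterns, in the tradition of Vitushkin and Warren [22]. The trunk is arbitrary, so we first reduce it to its values at a few points. Let

$$
u(a,x)=\sum_{\beta,\alpha}c_{\beta\alpha}\,a^\beta x^\alpha,
$$

where the $c_{\beta\alpha}$ are independent and uniform on $[-2^{-|\beta|-|\alpha|},2^{-|\beta|-|\alpha|}]$. Every such $u$ is analytic near $[0,1]^{P+d}$. Its supremum and Lipschitz constant there are bounded by a fixed $C_0$.

For large $k$ put

$$
N=k^P,\qquad M=\lfloor k^{\kappa'}\rfloor,\qquad n=\Big\lfloor\frac{M}{4(d+2)}\Big\rfloor,\qquad \epsilon=e^{-C_1k},
$$

where $C_1$ is chosen last. Then $M\le k^d$ and $4n^dM\le M^{d+1}\le N$.

Fix $M$ distinct monomials in $x$, and all $N$ monomials in $a$, of degree less than $k$ in each variable. Condition on all coefficients except those of the $NM$ products of these monomials. The remaining vector $\mathbf c$ is uniform on a box of volume at least $e^{-CkNM}$. We bound the probability that $\rho_n(\mathcal M)_1<\epsilon$. This event is measurable because it is open in the uniform norm of $u$.

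**Step 1: Interpolation points.** For a list $x_1,\dots,x_l\in\Omega$, let $W_h$ be the determinant of the first $h$ monomials at the first $h$ points, with $W_0=1$. Call the list *spread* if $|W_h|\ge e^{-C_2k}|W_{h-1}|$ for all $h\le l$.

For a spread list with $l<M$, the ratio $W_{l+1}/W_l$ is a polynomial in $x_{l+1}$ of degree at most $dk$. One of its coefficients is $1$, so its maximum modulus on $\Omega$ is at least $e^{-Ck}$. The Remez inequality [5] states that

$$
\sup_\Omega|f|\le(4d/|E|)^{\deg f}\sup_E|f|
$$

for polynomials $f$ and measurable $E\subset\Omega$. Hence, if $C_2$ is large, the points that extend the list to a spread list form a set of measure at least $\frac34$.

In the same way, fix a spread list $a_1,\dots,a_N\in[0,1]^P$ for the monomials in $a$. For any $N$ spread lists $(x_{i,l})_{l\le M}$, consider the affine map

$$
\mathbf c\mapsto\big(u(a_i,x_{i,l})\big)_{i\le N,\ l\le M}. \tag{B.1}
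$$

Its determinant has modulus $|W_N(a_1,\dots,a_N)|^M\prod_i|W_M(x_{i,1},\dots,x_{i,M})|\ge e^{-CkNM}$.

**Step 2: Few computational points suffice.** Suppose that $\rho_n(\mathcal M)_1<\epsilon$. Choose $V$ and pairs $(v^i,T^i)$ that approximate $u(a_i,\cdot)$ within $\epsilon$.

The Jacobian of a Lipschitz homeomorphism of $\Omega$ does not change sign. By the Cauchy–Binet formula, the functions $J_i=|\det DT^i|$ therefore span a space of dimension at most $n^d$. Choose among them a basis of maximal volume, and let $J$ be its sum. By Cramer's rule, each $J_i$ has coefficients of modulus at most $1$ in this basis. Since $\int J_i=1$,

$$
J_i\le J\ \text{ a.e. for all }i,\qquad \int_\Omega J\le n^d .
$$

We now grow $N$ spread lists, starting from empty ones. Suppose that at least $N/2$ lists have fewer than $M$ points. For each such list $i$, let $G_i$ be the set of $\xi$ for which $T^i(\xi)$ extends it to a spread list and

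$$
|v^i(\xi)-u(a_i,T^i(\xi))|\le4\epsilon. \tag{B.2}
$$

By Step 1 and Markov's inequality, $|T^i(G_i)|\ge\frac12$. The area formula gives $\int_{G_i}J\ge\frac12$. Summing over $i$, we find a point $\xi$ that lies in at least $N/(4n^d)$ of the sets $G_i$. Append $T^i(\xi)$ to each of the corresponding lists.

The lists hold at most $NM$ points in total, so the process stops after at most $4n^dM\le N$ rounds. At that time more than half of the lists are complete. All list entries have the form $T^i(\xi_r)$ for common points $\xi_1,\dots,\xi_N$, and they satisfy (B.2).

**Step 3: Counting.** For each $\mathbf c$ in the event, make these choices and record two things. First, record the indices $r$ that form each list, which leaves at most $(N+1)^{NM}$ possibilities. Second, record the signs of

$$
T^i_j(\xi_r)-h\epsilon\quad\text{and}\quad v^i(\xi_r)-h\epsilon
$$

for all $i,j,r$ and all integers $|h|\le(C_0+5)/\epsilon$.

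These quantities are quadratic polynomials in $(d+2)Nn\le NM/4$ real variables. The variables are the coefficients of all $v^i,T^i$ in a basis of $V$, and the values of that basis at the $\xi_r$. By Warren's theorem [22], $S$ quadratic polynomials in $m$ variables have at most $(CS)^m$ sign patterns. So there are at most $(CN^2/\epsilon)^{NM/4}$ patterns here.

Suppose that $\mathbf c$ and $\mathbf c^*$ have the same record. By (B.2) and the Lipschitz bound, the two functions $u(a_i,\cdot)$ differ by at most $C\epsilon$ at every point of the $i$-th list of $\mathbf c^*$. Complete the unfinished lists of $\mathbf c^*$ to spread lists. At the added points the two functions differ by at most $2C_0$. By the determinant bound for (B.1), all $\mathbf c$ with this record lie in a set of volume at most $e^{CkNM}\epsilon^{NM/2}$.

Summing over records and dividing by the volume of the box gives

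$$
\mathbb P\big(\rho_n(\mathcal M)_1<\epsilon\big)\le\big(e^{Ck}\epsilon^{1/4}\big)^{NM},
$$

with $C$ independent of $C_1$. For large $C_1$ this is at most $2^{-k}$. By the Borel–Cantelli lemma, almost surely $\rho_n(\mathcal M)_1\ge e^{-C_1k}$ for all large $k$. Since $n$ is comparable to $k^{\kappa'}$ and $\rho_n$ is nonincreasing, the theorem follows. ∎

## Appendix C. Proof of Theorem 4.4

We cut at the zeros of high derivatives, as in the parametrization theorem of Binyamini, Novikov and Zak [4].

**Step 1: One variable.** Divide each interval $[2^{-h-1},2^{-h}]$, $1\le h<k$, and its mirror image about $\frac12$, into $16$ equal parts. Let $Z_r$ be the space of continuous functions on $[\eta,1-\eta]$ that are polynomials of degree less than $r$ on each part, where $r\ge2$.

Let $f$ be smooth on $(0,1)$ with $|f|\le1$, and suppose that $f^{(r)}$ and $f^{(r+1)}$ have constant signs. Then $|f^{(r)}|$ is monotone. If $s$ has distance $\delta$ from $\{0,1\}$, then $|f^{(r)}|\ge|f^{(r)}(s)|$ on an interval of length $\delta$. An $r$-th difference on that interval gives $|f^{(r)}(s)|\le(2r/\delta)^r$.

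Each part has length at most $\frac1{16}$ of its distance from $\{0,1\}$. Interpolate $f$ on each part at $r$ equally spaced nodes, including the endpoints. The interpolant lies in $Z_r$, and its error is at most

$$
\frac{(r/8)^r}{r!}\le(e/8)^r\le2^{-r-1}.
$$

The Lebesgue constant of this interpolation is at most $2^{r-1}$.

**Step 2: Walls.** Let $f$ be semialgebraic of degree at most $D$ on $(0,1)^d$. Let $\mathcal P$ consist of the polynomials $p(x,z)$ describing its graph and all their $z$-derivatives. For every $x$, the value $f(x)$ is a simple root of $p(x,\cdot)$ for some $p\in\mathcal P$.

Consider an interval in the $x_d$-direction on which $f$ is continuous and one polynomial $p$ has this property throughout. There $f$ is smooth in $x_d$, and implicit differentiation gives

$$
\partial_d^hf=\frac{R_{p,h}}{(\partial_zp)^{2h-1}}\Big|_{z=f(x)},
$$

with polynomials $R_{p,h}$ of degree at most $2hD$.

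Take a cylindrical decomposition adapted to the set where $f$ is continuous in $x_d$, and to the signs of $p,\partial_zp,R_{p,r},R_{p,r+1}$ at $z=f(x)$ for all $p\in\mathcal P$. Each vertical line contains only finitely many discontinuities, so no band contains one. Thus on every band, $f$ is smooth in $x_d$, and $\partial_d^rf$ and $\partial_d^{r+1}f$ have constant signs.

We can do this for $D$ functions at once. The sections of the decomposition are walls whose number and degree are $(Dr)^{O(1)}$. Dividing the last band evenly, we make the number of bands an integer $m_d$ that depends only on $d,D,r$.

**Step 3: Induction.** We prove the following claim.

*Given at most $D$ semialgebraic functions $(0,1)^d\to[-1,1]$ of degree at most $D$, there is a stack with $m_j\le(Dkr)^{O(1)}$, where the $m_j$ depend only on $d,D,k,r$, with this property. The pullbacks of the functions and the components of the gap vectors are uniformly within $2^{-r}$ of $(Z_{2^dr})^{\otimes j}$ on $Q^j$, where $j$ is the level of the node.*

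For $d=0$ there is nothing to prove. For $d\ge1$, take the walls from Step 2 and interpolate each function in $s_d$ on each band, as in Step 1. The nodal values are

$$
f\big(x_{<d},\ (1-s^*)\,w_{d,l-1}(x_{<d})+s^*\,w_{d,l}(x_{<d})\big),
$$

where $s^*$ runs over $O(kr)$ nodes. Together with the gaps, these form $(Dkr)^{O(1)}$ functions of $x_{<d}$, bounded by $1$ and of degree $(Dkr)^{O(1)}$. Apply the claim for $d-1$ to them, with $2r$ in place of $r$. The total error is at most $2^{-r-1}+2^{r-1}2^{-2r}=2^{-r}$, which proves the claim.

**Step 4: Assembly.** Apply the claim to $u$, and put $m=\max_jm_j$. Since $m\le(Dkr)^{O(1)}$, we can choose $r=O(D+k)$ with $2m^22^{-r}\le\eta$. Take $K_j=1$, so that every cell is active.

For a node of level $j-1$, let the first $m_j-1$ components of $q$ be the approximants of the gaps, and choose the last so that the sum is $1$. At level $d$, let $g$ be the approximant of $u\circ S_i$. Lemma 3.1 applies with $\varepsilon=m2^{-r}$, and Lemma 3.2 bounds the $L^1$ error by $D^{O(1)}2^{-k}$.

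By (3.1), $v$ and the $T_j$ are continuous piecewise polynomials of degree $O(r)$ in each variable. Their tensor mesh has $O(m_jk)$ intervals in the $j$-th direction and does not depend on $u$. The corresponding space has dimension $(Dk)^{O(1)}$. ∎
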